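\documentclass[11pt]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{rem}[theorem]{Remark}
\newtheorem{ex}{Example}[section]

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\phat}{\widehat{p}_{M+1}}

\begin{document}

\title{A one-particle proof of the variance formula\\ for the multilevel splitting algorithm}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent\textbf{Abstract:} {\small We give a short proof of the variance decomposition of Lagnoux and Lezaud for the multilevel splitting estimator of a rare event probability. Averaging $R$ independent copies of a random variable divides its variance by $R$. So does keeping one copy with probability $1/R$ and returning the mean otherwise. Making this replacement at every threshold turns the branching population into a single particle stopped at an independent random level, without changing the mean or the variance. Both expressions of the variance are then read from the law of that level. The two parts of the decomposition appear as the two terms of the law of total variance for this particle.}

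\medskip
\noindent\textbf{Keywords:} {\small splitting; rare event; Monte Carlo; branching process; variance decomposition; moment matching}

\section{Introduction}

Crude Monte Carlo simulation needs about $1/p$ trajectories to observe once an event of probability $p$, which rules it out for very rare events. The splitting method \citep{KH51} places intermediate sets
\[
B=B_{M+1}\subset B_M\subset\dots\subset B_1
\]
on the way to the target $B$. One launches $N$ particles, and a particle that enters $B_k$ is replaced by $R_k$ copies that continue independently. If $Z_{M+1}$ particles end up in $B$, then $p$ is estimated by
\[
\phat=\frac{Z_{M+1}}{NR_1\cdots R_M}.
\]

In dimension greater than one, the prospects of a particle depend on where it crosses a threshold. The main result of \citet[Proposition~3.1]{LL16} measures this effect exactly. It writes the variance of $\phat$ as one sum that depends on the shape of the thresholds, plus one that is already present in dimension one. It also gives a second expression in terms of one-step variance operators. Their study of the choice of the thresholds rests on these two expressions. As they point out, related formulas appear in \citet{GHSZ99}, \citet{Garvels00} and \citet{LLLT09}. Their proof computes, threshold after threshold, the covariance matrix of the numbers of particles in the different parts of a threshold.

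Shorter routes are known, and they are of three kinds. One can follow the population forward and add up conditional variances, as in the martingale analysis of \citet{DelMoral04} and \citet{Aristoff18} or the recent decomposition of \citet{RMLZ26}. One can expand the square and sort the pairs of particles by their last common ancestor \citep{DD09,BLS11,GH22}, which is the many-to-two method for branching processes \citep{HR17}. Finally, one can condition on the first generation and solve the resulting equation for the second moment \citep{Harris63,LK91}; see also \citet{VA02} for an induction on the number of thresholds in the related RESTART method.

In this paper, we remove the branching before computing anything. We replace each duplication by a coin toss that has the same effect on the first two moments. What remains is one trajectory, stopped at an independent level $K$, and the variance is an expectation with respect to $K$. About the particle system, we only use the fact that averaging $R$ independent copies divides a variance by $R$.

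The variance formulas are not ours. Exchanging one ingredient at a time for another with the same two moments is the idea of \citet{Lindeberg22}, and the decomposition along the first generation is classical. The closest earlier argument is the many-to-two method, where the law of $K$ arises from counting pairs. Our contribution is the replacement of duplications by coin tosses, which we have not seen used for this purpose, and the reading of the decomposition that comes with it.

Section~\ref{sec:algo} describes the model and the algorithm. Section~\ref{sec:analysis} states the results and compares the argument with the earlier ones, and Section~\ref{sec:conclusion} concludes. The proofs, which rely on no outside result, are given in Appendix~\ref{app:proofs}.

\section{Multilevel Splitting Algorithm}\label{sec:algo}

\subsection{The thresholds and related tools}

We use the model of \citet{LL16}. A particle starts from a point $O$, and each frontier $\partial B_k$, $1\leqslant k\leqslant M$, is cut into $s$ parts. Put
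\[
E_0=\{O\},\qquad E_k=\{1,\dots,s\}\quad(1\leqslant k\leqslant M),\qquad E_{M+1}=\{\omega\},
\]
where $\omega$ stands for the target. Let $X_k\in E_k$ be the part through which the particle enters $B_k$, with $X_0=O$. If the particle never gets there, we say that it is dead and set $X_k=\dagger$. The sequence $(X_k)_{0\leqslant k\leqslant M+1}$ is a Markov chain for which $\dagger$ is absorbing. Its transitions from $E_{k-1}$ to $E_k$ form a substochastic matrix $P_k$, whose missing mass goes to $\dagger$. We assume that $p=\PP(X_{M+1}=\omega)$ is positive.

\paragraph{Convention} Every function on $E_k$, including the unit function $\one$, is given the value $0$ at $\dagger$. We write $P_k(f)(x)=\sum_{y\in E_k}P_k(x,y)f(y)$.

\paragraph{Measures $\gamma_k$ and functions $f_k$} Let $\gamma_k(f)=\E[f(X_k)]$, so that $\gamma_k(\one)\geqslant p$ is the probability of reaching level $k$. For $x\in E_k$, let $f_k(x)$ be the probability of reaching the target from $x$. For $k\leqslant M$, let $g_k(x)=P_{k+1}(\one)(x)$ be that of reaching the next level. Thus $f_0=p$ and $f_{M+1}=\one$, and the Markov property gives
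\begin{equation}\label{eq:markov}
\gamma_kP_{k+1}=\gamma_{k+1},\qquad P_{k+1}(f_{k+1})=f_k,\qquad \gamma_k(f_k)=p.
\end{equation}
The one-step variance operator is $\Gamma_k(f)=P_k(f^2)-P_k(f)^2$.

\paragraph{Normalized measures $\mu_k$} The entrance law at level $k$ is $\mu_k=\gamma_k/\gamma_k(\one)$, and $\Var_{\mu_k}(f)=\mu_k(f^2)-\mu_k(f)^2$. By~\eqref{eq:markov},
\begin{equation}\label{eq:mu}
\mu_k(f_k)=\frac{p}{\gamma_k(\one)},\qquad \mu_k(g_k)=\frac{\gamma_{k+1}(\one)}{\gamma_k(\one)}.
\end{equation}

\subsection{The algorithm and its estimator}

Fix positive integers $R_0=N,R_1,\dots,R_M$ and put $r_k=R_0R_1\cdots R_k$.

\begin{description}
\item[Initialization:] One particle is placed at $O$.
\item[Step $k$ $(0\leqslant k\leqslant M)$:] Each particle of level $k$ is replaced by $R_k$ copies. All the copies make one transition of the chain, independently, from the position of their parent. The dead ones are discarded and the others form level $k+1$.
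\item[Output:] With $Z_{M+1}$ the number of particles at $\omega$, return $\phat=Z_{M+1}/r_M$.
\end{description}

Grouping the copies by their starting and arrival parts gives the binomial and multinomial variables with which \citet{LL16} describe the same algorithm.

\section{Algorithm analysis}\label{sec:analysis}

\subsection{A single particle with the same mean and variance}

Consider one copy of the chain $(X_k)$, with no duplication. At each level $k=0,\dots,M$, an independent coin says ``continue'' with probability $1/R_k$ and ``stop'' otherwise. Let $K$ be the first level whose coin says ``stop'', with $K=M+1$ if there is none. Then $K$ is independent of the chain and
\begin{equation}\label{eq:K}
\PP(K>k)=\frac1{r_k},\qquad 0\leqslant k\leqslant M.
\end{equation}
We call $f_K(X_K)$ the \emph{score} of this stopped particle. It involves the unknown functions $f_k$, so it serves only for the analysis.

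\begin{prop}\label{prop:one}
The estimator $\phat$ and the score $f_K(X_K)$ both have mean $p$, and they have the same variance.
\end{prop}

\begin{ex}
Take $M=1$. The score is the constant $p$ with probability $1-1/N$. It is $f_1(X_1)$ with probability $1/N-1/(NR_1)$, and the indicator of the rare event with probability $1/(NR_1)$. All three have mean $p$, so we recover the classical formula of two-stage sampling,
\[
\Var(\widehat p_2)=\Big(\frac1N-\frac1{NR_1}\Big)\Var\big(f_1(X_1)\big)+\frac{p(1-p)}{NR_1}.
\]
\end{ex}

\subsection{The variance of the estimator}

Writing out the variance of the score gives the main result.

\begin{theorem}[{\citealp[Proposition~3.1]{LL16}}]\label{th:var}
The relative variance of the estimator is
\begin{equation}\label{eq:var}
\frac{\Var(\phat)}{p^2}
=\sum_{k=1}^M\frac1{\gamma_k(\one)}\Big(\frac1{r_{k-1}}-\frac1{r_k}\Big)\frac{\Var_{\mu_k}(f_k)}{\mu_k(f_k)^2}
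+\sum_{k=0}^M\frac1{r_k\gamma_k(\one)}\,\frac{1-\mu_k(g_k)}{\mu_k(g_k)}.
\end{equation}
Moreover,
\begin{equation}\label{eq:Gamma}
\Var(\phat)=\sum_{k=0}^M\frac1{r_k}\,\gamma_k\big(\Gamma_{k+1}(f_{k+1})\big).
\end{equation}
\end{theorem}

The stopped particle explains why \eqref{eq:var} has two parts. Condition its score on $K$ and on whether the particle is alive at level $K$. A dead particle scores $0$. The event $\{K=k,\ X_k\neq\dagger\}$ has probability $\PP(K=k)\gamma_k(\one)$, and on it the conditional variance is $\Var_{\mu_k}(f_k)$. By \eqref{eq:mu} and \eqref{eq:K}, the mean of the conditional variance is therefore $p^2$ times the first sum. Hence the variance of the conditional mean is $p^2$ times the second. In particular, the first sum vanishes exactly when $f_k$ is $\mu_k$-almost surely constant at every threshold where $R_k>1$. These are the iso-probability thresholds of \citet{LL16}.

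\begin{rem}
The finiteness of $E_1,\dots,E_M$ plays no role. The proofs apply unchanged to measurable spaces and sub-Markov kernels, for instance when $X_k$ is the exact entrance point in $B_k$ of a strong Markov process.
\end{rem}

\paragraph{Comparison with other proofs} The three methods recalled in the Introduction already avoid covariance matrices. Each of them still requires a computation on the particle system that is absent here.
\begin{itemize}
\item The forward method identifies a martingale of the population and computes the conditional variances of its increments. These are sums over a random set of particles, so it also needs the mean number of particles in each state at each level.
\item The many-to-two method lets the dead particles branch as well, finds the joint law of two lines of descent, and counts the pairs of lines that separate at each level. In that full tree, two independent uniform lines separate at a level distributed as $K$. The identity $\E[\phat^{\,2}]=\E[\gamma_K(f_K^2)]$ contained in Proposition~\ref{prop:one} is thus the many-to-two formula, obtained here without considering any pair.
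\item The first-generation method derives a recursion with a source term for the second moment, and then solves it by iterating the kernels. We share its starting point, but the recursion is neither written nor solved. It is enough that two variances are equal, and their common value is never computed during the induction.
\end{itemize}
The same induction also gives unbiasedness.

\section{Conclusion and perspectives}\label{sec:conclusion}

For the first two moments, splitting a particle into $R$ copies amounts to letting it continue with probability $1/R$ and otherwise crediting it with its probability of success. This reduces the variance of the splitting estimator to that of one stopped trajectory. The comparison does not extend to third moments, already for $M=0$. It also uses the independence of the subtrees in an essential way. It would be interesting to know whether a similar replacement exists for algorithms with a fixed number of particles, where resampling destroys this independence.

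\appendix

\section{Proofs}\label{app:proofs}

\begin{proof}[\textbf{Proof of Proposition~\ref{prop:one}}]
Start both procedures from one particle at $x\in E_k$, just before the duplication or the coin toss of level $k$. Let $T_k(x)$ be the number of particles that the algorithm brings to $\omega$, divided by $R_k\cdots R_M$. Let $U_k(x)$ be the score of the stopped particle. Set $T_k(\dagger)=U_k(\dagger)=0$. We show by descending induction on $k$ that
\begin{center}
\emph{$T_k(x)$ and $U_k(x)$ both have mean $f_k(x)$, and have the same second moment.}
\end{center}
This is clear for $x=\dagger$. It is also clear for $k=M+1$, since $T_{M+1}(\omega)=U_{M+1}(\omega)=1$.

Assume it at level $k+1$, and fix $x\in E_k$. Let $\xi$ be the outcome of one transition from $x$. Given $\xi=y$, let $T$ and $U$ be distributed as $T_{k+1}(y)$ and $U_{k+1}(y)$. Averaging the hypothesis over $\xi$ shows that $T$ and $U$ have the same second moment and the same mean $P_{k+1}(f_{k+1})(x)=f_k(x)$. So they have the same variance, say $v$. Now, by construction,
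\begin{itemize}
\item $T_k(x)$ is the average of $R_k$ independent copies of $T$;
\item $U_k(x)$ is a copy of $U$ with probability $1/R_k$, and equals the mean $f_k(x)$ otherwise.
\end{itemize}
Both therefore have mean $f_k(x)$ and variance $v/R_k$, which completes the induction. The case $k=0$ is the proposition, since $T_0(O)=\phat$, $U_0(O)=f_K(X_K)$ and $f_0=p$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{th:var}}]
Put $a_k=\gamma_k(f_k^2)$, so that $a_0=p^2$. Since $K$ is independent of the chain, Proposition~\ref{prop:one} gives
\[
\Var(\phat)=\E[a_K]-a_0.
\]
For any real sequence $(u_k)$ we have $u_K-u_0=\sum_{k<K}(u_{k+1}-u_k)$, and so, by~\eqref{eq:K},
\begin{equation}\label{eq:tail}
\E[u_K]-u_0=\sum_{k=0}^M\frac{u_{k+1}-u_k}{r_k}.
\end{equation}
Taking $u=a$ proves~\eqref{eq:Gamma}, because $\gamma_k(\Gamma_{k+1}(f_{k+1}))=a_{k+1}-a_k$ by~\eqref{eq:markov}.

Next, the first identity of~\eqref{eq:mu} gives
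\[
\frac{a_k}{p^2}=\frac{\mu_k(f_k^2)}{\gamma_k(\one)\,\mu_k(f_k)^2}=d_k+b_k,
\qquad\text{where}\quad b_k=\frac1{\gamma_k(\one)},\quad d_k=b_k\frac{\Var_{\mu_k}(f_k)}{\mu_k(f_k)^2}.
\]
As $b_0=1$, we obtain
\[
\frac{\Var(\phat)}{p^2}=\E[d_K]+\big(\E[b_K]-b_0\big).
\]
Since $E_0$ and $E_{M+1}$ are single points, $d_0=d_{M+1}=0$. For $1\leqslant k\leqslant M$ we have $\PP(K=k)=1/r_{k-1}-1/r_k$, so $\E[d_K]$ is the first sum in~\eqref{eq:var}. The second identity of~\eqref{eq:mu} reads $b_{k+1}=b_k/\mu_k(g_k)$, so \eqref{eq:tail} with $u=b$ shows that $\E[b_K]-b_0$ is the second sum.
\end{proof}

\renewcommand{\refname}{Bibliography}
\begin{thebibliography}{99}

\bibitem[Aristoff(2018)]{Aristoff18}
Aristoff, D., 2018. Analysis and optimization of weighted ensemble sampling. ESAIM Math. Model. Numer. Anal. 52. arXiv:1609.05887.

\bibitem[Blanchet et~al.(2011)]{BLS11}
Blanchet, J., Leder, K., Shi, Y., 2011. Analysis of a splitting estimator for rare event probabilities in Jackson networks. Stochastic Systems 1(2), 306--339.

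\bibitem[Dean and Dupuis(2009)]{DD09}
Dean, T., Dupuis, P., 2009. Splitting for rare event simulation: a large deviation approach to design and analysis. Stochastic Process. Appl. 119. arXiv:0711.2037.

\bibitem[Del~Moral(2004)]{DelMoral04}
Del Moral, P., 2004. Feynman--Kac Formulae: Genealogical and Interacting Particle Systems with Applications. Springer.

\bibitem[Garvels(2000)]{Garvels00}
Garvels, M.~J.~J., 2000. The splitting method in rare event simulation. Ph.D. thesis, University of Twente.

\bibitem[Giles and Haji-Ali(2022)]{GH22}
Giles, M.~B., Haji-Ali, A.-L., 2022. Multilevel path branching for digital options. arXiv:2209.03017.

\bibitem[Glasserman et~al.(1999)]{GHSZ99}
Glasserman, P., Heidelberger, P., Shahabuddin, P., Zajic, T., 1999. Multilevel splitting for estimating rare event probabilities. Oper. Res. 47(4), 585--600.

\bibitem[Harris and Roberts(2017)]{HR17}
Harris, S.~C., Roberts, M.~I., 2017. The many-to-few lemma and multiple spines. Ann. Inst. Henri Poincar\'e Probab. Stat. 53. arXiv:1106.4761.

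\bibitem[Harris(1963)]{Harris63}
Harris, T.~E., 1963. The Theory of Branching Processes. Springer.

\bibitem[Kahn and Harris(1951)]{KH51}
Kahn, H., Harris, T.~E., 1951. Estimation of particle transmission by random sampling. National Bureau of Standards Appl. Math. Ser. 12, 27--30.

\bibitem[Lagnoux and Lezaud(2016)]{LL16}
Lagnoux, A., Lezaud, P., 2016. Multilevel branching splitting algorithm for estimating rare event probabilities. arXiv:1602.02893.

\bibitem[L'Ecuyer et~al.(2009)]{LLLT09}
L'Ecuyer, P., Le Gland, F., Lezaud, P., Tuffin, B., 2009. Splitting techniques. In: Rubino, G., Tuffin, B. (Eds.), Rare Event Simulation using Monte Carlo Methods. Wiley.

\bibitem[Lindeberg(1922)]{Lindeberg22}
Lindeberg, J.~W., 1922. Eine neue Herleitung des Exponentialgesetzes in der Wahrscheinlichkeitsrechnung. Math. Z. 15, 211--225.

\bibitem[Lux and Koblinger(1991)]{LK91}
Lux, I., Koblinger, L., 1991. Monte Carlo Particle Transport Methods: Neutron and Photon Calculations. CRC Press.

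\bibitem[Rovel et~al.(2026)]{RMLZ26}
Rovel, P., Mancusi, D., Larmier, C., Zoia, A., 2026. A variance-decomposition formula for direct and adjoint Monte Carlo particle transport problems. arXiv:2609.39210.

\bibitem[Vill\'en-Altamirano and Vill\'en-Altamirano(2002)]{VA02}
Vill\'en-Altamirano, M., Vill\'en-Altamirano, J., 2002. Analysis of RESTART simulation: theoretical basis and sensitivity study. European Trans. Telecommun. 13(4), 373--385.

\end{thebibliography}

\end{document}
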